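\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Exchanging Roles in $(\gamma,\delta)$-Similarity:\\ Bisimilarity of Stable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two linear systems that simulate each other exactly are bisimilar. We ask what remains of this fact for $(\gamma,\delta)$-similarity, an $\mathcal{L}_2$ comparison of stable non-deterministic linear systems in which one system follows the other, and the disturbance energies of leader and follower carry prices $\mu$ and $\eta$. We call two systems $(\gamma,\delta)$-bisimilar if the same estimate can be maintained causally while the lead changes hands. Similarity in both directions does not imply this property. We show that, when $\mu/\eta$ is below an explicit threshold, any causal strategy can be replaced by a switched linear feedback obtained from one linear matrix inequality (LMI) problem. The values of $\gamma$ and $\delta$ are kept, and neither the threshold nor the change in prices depends on the state dimensions. For scalar disturbances the threshold is $(\pi+2)/(\pi-2)$, equal prices are multiplied by $\pi/2$, and both constants are optimal. At equal prices, the LMI problem is equivalent to a comparison of deterministic systems. Hence systems that are bisimilar at small equal prices have nearly the same disturbance transfer matrix, up to a constant orthogonal factor.
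\end{abstract}

\section{Introduction}
A simulation relation certifies that one non-deterministic model can imitate another. To regard two models as interchangeable, one usually asks for bisimulation, in which either model may make the next move and the other must answer from the state it has reached \cite{milner}. For transition systems this is stronger than simulation in both directions. For linear systems, whose bisimulation theory was developed in \cite{pappas,vds}, the difference disappears, because the sum of a simulation relation and the inverse of an opposite one is a bisimulation relation \cite{vds}.

Exact agreement of outputs is often too much to ask. Girard and Pappas \cite{gp} bound the peak output error by means of bisimulation functions, which satisfy one differential inequality for each direction, and they compute such functions from linear matrix inequalities (LMIs). Pirastehzad, van der Schaft, and Besselink \cite{psb} bound the error energy instead. In their notion of $(\gamma,\delta)$-similarity, one system leads with an arbitrary disturbance and the other chooses its disturbance so as to follow. The two disturbance energies are weighted by constants $\mu$ and $\eta$, which we call \emph{prices}. The notion is characterized by an LMI in \cite{psb} and is applied to verification and synthesis in \cite{psb2}.

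The goal of this paper is to find out what happens to $(\gamma,\delta)$-similarity when leader and follower may exchange roles. We call the resulting notion $(\gamma,\delta)$-bisimilarity. All systems are linear and stable, and our contributions are the following.

First, we show that the natural LMI test, which asks for a quadratic storage function common to both directions, is necessary up to a change of prices. This holds whenever $\mu/\eta<(\vartheta+1)/(\vartheta-1)$, where $\vartheta$ depends only on the total number $q$ of disturbance channels (Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}). No linearity, continuity, or finite memory is assumed of the follower, and nothing is lost in $\gamma$ or $\delta$. Equal prices are multiplied by $\vartheta$. In that case the conclusion holds even if the follower knows the future (Proposition~\ref{prop:weak}).

Second, we prove that this is sharp for scalar disturbances, where $\vartheta=\pi/2$. For every price ratio above $(\pi+2)/(\pi-2)\approx4.50$, the LMI test can overestimate $(\gamma,\delta)$ by an arbitrarily large factor. When $q$ is a large multiple of four, $\vartheta$ is asymptotically within a factor $1.13$ of the best constant (Theorem~\ref{thm:sharp}).

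Third, we show that at equal prices the LMI test amounts to a comparison of \emph{deterministic} systems, with the disturbances treated as ordinary inputs after a constant orthogonal relabeling (Theorem~\ref{thm:det}). Consequently, bisimilarity at prices $(\mu,\mu)$ forces the disturbance transfer matrices to satisfy $\norm{H_1-H_2U}_\infty^2<2\vartheta\mu$ for a constant orthogonal $U$.

Fourth, we show that similarity in both directions does not imply bisimilarity, even if it holds for all $\gamma,\delta>0$. We give one example with unrestricted prices and one with equal prices (Theorem~\ref{thm:twoway}).

The number $\vartheta$ is the constant of the matrix cube theorem of Ben-Tal and Nemirovski \cite{btn}, evaluated in \cite{hkms}, and we use their Gaussian inequality. That theorem compares a large family of LMIs with a tractable relaxation. Here there are only two LMIs, and $\vartheta$ bounds the advantage of arbitrary strategies over quadratic storage functions. A bound of this kind is not automatic. Stable switched systems need not have a common quadratic Lyapunov function \cite{dm}, and a proposed route to an order-independent bound for the circle criterion was refuted in \cite{megretski}. Our argument works because an exchange of roles leaves the state matrix unchanged. It combines convex duality, used for differential inclusions in \cite{goebel}, with statistical linearization \cite{booton}. The third result uses the description of minimal upper bounds of two symmetric matrices found in \cite{stott}. To our knowledge, the two-sided problem has not been studied for $(\gamma,\delta)$-similarity.

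Section~\ref{sec:def} defines bisimilarity, and Section~\ref{sec:char} relates it to the LMI test. Section~\ref{sec:det} gives the reduction to deterministic systems, Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\paragraph*{Notation} We write $|x|_M^2=x^*Mx$ and stack vectors or matrices with $\col(\cdot,\cdot)$. The norms of $\mathcal{L}_2[0,\infty)$, $\mathcal{L}_2[0,T]$, and $H_\infty$ are $\norm{\cdot}$, $\norm{\cdot}_T$, and $\norm{\cdot}_\infty$. For symmetric $\Lambda$, we put $|\Lambda|=(\Lambda^2)^{1/2}$. The imaginary unit is $\jj$, and $\Ex$ denotes expectation. For $i\in\{1,2\}$, we put $i'=3-i$. An inequality containing $\pm$ is asserted for both signs.

\section{$(\gamma,\delta)$-Bisimilarity}\label{sec:def}
For $i=1,2$, consider
\begin{equation}\label{eq:sys}
\bm{\Sigma}_i:\quad \dot x_i=A_ix_i+B_iu_i+E_id_i,\qquad y_i=C_ix_i,\qquad x_i(0)=0,
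\end{equation}
with $A_i$ Hurwitz. The two inputs have the same dimension, as do the two outputs. The disturbance $d_i$ has dimension $q_i\geq1$, and $q=q_1+q_2$. Let $u=\col(u_1,u_2)$ and $d=\col(d_1,d_2)$. The parameters $\gamma,\delta,\mu,\eta$ are always positive.

According to \cite{psb}, $\bm{\Sigma}_1\preccurlyeq_{\gamma,\delta}\bm{\Sigma}_2$ if, for some $\varepsilon,\mu,\eta>0$, all $u,d_1\in\mathcal{L}_2$ admit a $d_2\in\mathcal{L}_2$ with
\begin{equation}\label{eq:sim}
\norm{y_1-y_2}^2\leq\gamma\norm{u_1-u_2}^2+(\delta-\varepsilon)\norm{u}^2+(\mu-\varepsilon)\norm{d_1}^2-\eta\norm{d_2}^2 .
\end{equation}
We then say that the relation holds \emph{at prices} $(\mu,\eta)$.

We now let the leader vary with time. A \emph{challenge} is a triple $(\sigma,u,w)$. Here $\sigma:[0,\infty)\to\{1,2\}$ names the leader and has finitely many jumps on bounded intervals. The signals $u$ and $w=\col(w_1,w_2)$ are locally square integrable, and $w_i(t)\in\mathbb{R}^{q_i}$ vanishes when $\sigma(t)\neq i$. A \emph{response} is a locally square integrable $r=\col(r_1,r_2)$ such that $r_i(t)\in\mathbb{R}^{q_i}$ vanishes when $\sigma(t)=i$. The systems are driven by $u$ and $d=w+r$. A \emph{strategy} assigns a response to each challenge causally: if two challenges agree almost everywhere on $[0,T]$, then so do their responses.

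\begin{definition}\label{def:bisim}
The systems $\bm{\Sigma}_1$ and $\bm{\Sigma}_2$ are \emph{$(\gamma,\delta)$-bisimilar at prices $(\mu,\eta)$} if there are $\varepsilon>0$ and a strategy such that, for every challenge and every $T\geq0$,
\begin{equation}\label{eq:bisim}
\norm{y_1-y_2}_T^2\leq\gamma\norm{u_1-u_2}_T^2+(\delta-\varepsilon)\norm{u}_T^2+(\mu-\varepsilon)\norm{w}_T^2-\eta\norm{r}_T^2 .
\end{equation}
They are \emph{weakly} $(\gamma,\delta)$-bisimilar at these prices if, for some $\varepsilon>0$, every challenge and every $T$ admit a response, not necessarily causal, that satisfies \eqref{eq:bisim}.
\end{definition}

\begin{remark}\label{rem:basic}
Taking $\sigma$ constant and letting $T\to\infty$ shows that bisimilar systems are similar in both directions at the same prices. Bisimilarity is preserved when $\mu$ is raised or $\eta$ is lowered. Because of $\varepsilon$, it is also preserved when $\mu$ is lowered slightly. At equal prices $\mu=\eta$, the right-hand side of \eqref{eq:bisim} depends on the disturbances, apart from the $\varepsilon$ term, only through the difference of their energies.
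\end{remark}

\section{Characterization}\label{sec:char}
With $x=\col(x_1,x_2)\in\mathbb{R}^n$, the two systems combine into
\[
\dot x=Ax+Bu+Ed,\qquad y_1-y_2=Cx,
\]
where $A=\diag(A_1,A_2)$, $B=\diag(B_1,B_2)$, $C=[\,C_1\ \ {-C_2}\,]$, and $E=[\,D_1\ \ D_2\,]$ with $D_1=\col(E_1,0)$ and $D_2=\col(0,E_2)$. Define
\[
Q=\begin{bmatrix}(\gamma+\delta)I&-\gamma I\\-\gamma I&(\gamma+\delta)I\end{bmatrix},\quad
\Delta=D_1D_1^T-D_2D_2^T,\quad
a=\frac{1}{2\eta}+\frac{1}{2\mu},\quad b=\frac{1}{2\eta}-\frac{1}{2\mu}.
\]
For $p\in\mathbb{R}^n$, let
\begin{align}
\psi_i(p)&=|B^Tp|_{Q^{-1}}^2+\mu^{-1}|D_i^Tp|^2-\eta^{-1}|D_{i'}^Tp|^2,\nonumber\\
\psi(p)&=\max_i\psi_i(p)=|B^Tp|_{Q^{-1}}^2-b|E^Tp|^2+a|p^T\Delta p|.\label{eq:psi}
\end{align}
We start with a standard verification argument.

\begin{lemma}\label{lem:ver}
Let $V:\mathbb{R}^n\to[0,\infty)$ have a globally Lipschitz gradient and satisfy $V(0)=0$. Suppose that, for some $\tau>0$ and all $x$,
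\begin{equation}\label{eq:hj}
2p^TAx+|Cx|^2+\psi(p)\leq-\tau|p|^2,\qquad p=\tfrac12\nabla V(x).
\end{equation}
Then the systems are $(\gamma,\delta)$-bisimilar at prices $(\mu,\eta)$. If \eqref{eq:hj} holds with $\psi_i$ in place of $\psi$, then $\bm{\Sigma}_i\preccurlyeq_{\gamma,\delta}\bm{\Sigma}_{i'}$ at these prices.
\end{lemma}
\begin{proof}
While $\sigma=i$, apply $r_{i'}=-\eta^{-1}D_{i'}^Tp$. This Lipschitz feedback defines a strategy. Completing squares in $u$ and $w_i$ gives
\begin{multline*}
\dot V+|Cx|^2+\eta|r|^2-|u|_{Q-\varepsilon I}^2-(\mu-\varepsilon)|w|^2\\
\leq2p^TAx+|Cx|^2+|B^Tp|^2_{(Q-\varepsilon I)^{-1}}+(\mu-\varepsilon)^{-1}|D_i^Tp|^2-\eta^{-1}|D_{i'}^Tp|^2 .
\end{multline*}
By \eqref{eq:hj}, the right-hand side is nonpositive for all $x$ once $\varepsilon$ is small. Integration gives \eqref{eq:bisim}. For the last statement, take $\sigma\equiv i$.
\end{proof}

For $V(x)=x^TX^{-1}x$ we have $x=Xp$, and the left-hand side of \eqref{eq:hj} equals $\max_ip^T\Phi_i(X)p$, where
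\begin{align*}
\Phi_i(X)&=\Phi_0(X)+\mu^{-1}D_iD_i^T-\eta^{-1}D_{i'}D_{i'}^T,\qquad i=1,2,\\
\Phi_0(X)&=AX+XA^T+XC^TCX+BQ^{-1}B^T .
\end{align*}

\begin{definition}\label{def:quad}
The systems are \emph{quadratically $(\gamma,\delta)$-bisimilar at prices $(\mu,\eta)$} if a single matrix $X\succ0$ satisfies both $\Phi_1(X)\prec0$ and $\Phi_2(X)\prec0$.
\end{definition}

By a Schur complement, this is an LMI feasibility problem. Each inequality on its own is the test of \cite[Theorem~2]{psb} with the feedback variable eliminated. Lemma~\ref{lem:ver} shows that quadratic bisimilarity implies bisimilarity at the same prices, with a switched linear state feedback as strategy.

We obtain a converse in three steps. We extract a convex function from an arbitrary strategy. We then show that it suffices to satisfy \eqref{eq:hj} on average for each Gaussian distribution of $p$. Finally, we linearize the gradient of the convex function under that distribution. The first step is proved in the Appendix.

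\begin{lemma}\label{lem:convex}
Suppose the systems are $(\gamma,\delta)$-bisimilar at prices $(\mu,\eta)$. Then there are $\tau>0$ and a convex function $W$ on $\mathbb{R}^n$, with $0\leq W(p)\leq|p|^2/\tau$, which at every $p$ has a subgradient $2\xi$ satisfying
\begin{equation}\label{eq:dual}
2p^TA\xi+|\xi|_R^2+\psi(p)\leq-\tau|p|^2,\qquad R:=C^TC+\tau I .
\end{equation}
\end{lemma}

For the second step, let $\vartheta=\vartheta(q)$ be the smallest constant such that
\begin{equation}\label{eq:theta}
\tr|\Lambda|\leq\vartheta\,\Ex|g^T\Lambda g|,\qquad g\sim\mathcal{N}(0,I),
\end{equation}
for all symmetric $\Lambda$ of rank at most $q$ \cite{btn}. It is nondecreasing in $q$. For even $q$, \cite[Theorem~1.2]{hkms} gives
\[
\vartheta(q)=\sqrt{\pi}\,\frac{\Gamma(1+q/4)}{\Gamma(1/2+q/4)} .
\]
Thus $\vartheta(2)=\pi/2$, $\vartheta(4)=2$, and $\vartheta(q)\sim\sqrt{\pi q}/2$.

\begin{lemma}\label{lem:sep}
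Let $\mathcal{X}$ be a convex set of symmetric $n\times n$ matrices, $\tau>0$, and $R=C^TC+\tau I$. Suppose that every $Z\succ0$ admits an $X\in\mathcal{X}$ with
\begin{equation}\label{eq:avg}
\tr\bigl(Z(AX+XA^T+XRX)\bigr)+\Ex\,\psi(p)\leq-\tau\tr Z,\qquad p\sim\mathcal{N}(0,Z).
\end{equation}
Then some $X\in\mathcal{X}$ satisfies
\begin{equation}\label{eq:common}
\Phi_0(X)-bEE^T\pm(a/\vartheta)\Delta\prec0 .
\end{equation}
\end{lemma}
\begin{proof}
On the convex set $\mathcal{D}=\{(X,M):X\in\mathcal{X},\ M\succeq\pm\Delta\}$, consider the matrix-convex map
\[
\Psi(X,M)=AX+XA^T+XRX+BQ^{-1}B^T-bEE^T+(a/\vartheta)M .
\]
It suffices to find a point at which $\Psi\prec0$. Since $M\succeq0$ and $R\succeq\tau I$, there is a constant $c$ with $\tr\Psi\geq-c$ on $\mathcal{D}$.

Given $Z\succ0$, put $\Lambda=Z^{1/2}\Delta Z^{1/2}$ and $M=Z^{-1/2}|\Lambda|Z^{-1/2}$. Then $M\succeq\pm\Delta$. As $\Lambda$ has rank at most $q$, \eqref{eq:theta} gives $\tr(ZM)\leq\vartheta\,\Ex|p^T\Delta p|$. With $X$ from \eqref{eq:avg}, we obtain from \eqref{eq:psi} a point of $\mathcal{D}$ at which
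\begin{equation}\label{eq:eachZ}
\tr(Z\Psi)\leq-\tau\tr Z .
\end{equation}

Suppose $\Psi$ is nowhere negative definite. Then the convex set $\Psi(\mathcal{D})+\{P:P\succeq0\}$ is disjoint from the open cone of negative definite matrices. Separation yields a nonzero $Z_0\succeq0$ with $\tr(Z_0\Psi)\geq0$ on $\mathcal{D}$. Applying \eqref{eq:eachZ} to $Z=Z_0+tI$ gives $-ct\leq-\tau\tr Z_0$ for all $t>0$, which is impossible.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $1\leq\mu/\eta<(\vartheta+1)/(\vartheta-1)$. If the systems are $(\gamma,\delta)$-bisimilar at prices $(\mu,\eta)$, then they are quadratically $(\gamma,\delta)$-bisimilar at the prices $(\hat\mu,\hat\eta)$ given by
\begin{equation}\label{eq:prices}
\frac{1}{\hat\mu}=\frac a\vartheta-b,\qquad\frac{1}{\hat\eta}=\frac a\vartheta+b .
\end{equation}
In particular, $\hat\mu=\hat\eta=\vartheta\mu$ when $\mu=\eta$.
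\end{theorem}
\begin{proof}
The assumption on $\mu/\eta$ says that $0\leq b<a/\vartheta$, so the new prices are positive. Take $W$ from Lemma~\ref{lem:convex}. As $W$ is convex and $0\leq W(p)\leq|p|^2/\tau$, it is locally Lipschitz and differentiable almost everywhere, with $|\nabla W(p)|\leq4|p|/\tau$. Hence \eqref{eq:dual} holds almost everywhere with $\xi(p)=\frac12\nabla W(p)$.

Fix $Z\succ0$, let $p\sim\mathcal{N}(0,Z)$ have density $\varrho$, and put
\[
X=\Ex[\xi(p)p^T]\,Z^{-1}.
\]
The function $v\mapsto\Ex\,W(p+v)$ is smooth and convex, with gradient $\int\nabla W(p)\varrho(p-v)\,\mathrm{d}p$. Differentiating the density shows that its Hessian at $v=0$ is $2X$. Thus $X$ is symmetric and positive semi-definite. Moreover, $\Ex[(\xi(p)-Xp)p^T]=0$, so
\begin{align*}
\Ex[2p^TA\xi(p)]&=\tr\bigl(Z(AX+XA^T)\bigr),\\
\Ex|\xi(p)|_R^2&=\tr(ZXRX)+\Ex|\xi(p)-Xp|_R^2\geq\tr(ZXRX).
\end{align*}
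Taking expectations in \eqref{eq:dual} therefore gives \eqref{eq:avg}. Lemma~\ref{lem:sep} provides an $X\succeq0$ satisfying \eqref{eq:common}. Adding a small multiple of $I$ makes it positive definite. The two inequalities \eqref{eq:common} are those of Definition~\ref{def:quad} at the prices \eqref{eq:prices}.
\end{proof}

In \cite{psb} the prices are only required to exist. In that form, the result reads as follows.

\begin{corollary}\label{cor:threshold}
Systems that are $(\gamma,\delta)$-bisimilar at prices with $\mu/\eta\leq(\vartheta+1)/(\vartheta-1)$ are quadratically $(\gamma,\delta)$-bisimilar at some prices. For $q_1=q_2=1$, the condition is $\mu/\eta\leq(\pi+2)/(\pi-2)$.
\end{corollary}
\begin{proof}
By Remark~\ref{rem:basic}, we may lower $\mu$ slightly and then replace $\eta$ by $\min\{\eta,\mu\}$. Theorem~\ref{thm:main} then applies.
\end{proof}

For similarity, knowledge of the future is of no use to the follower \cite[Lemma~3]{psb}. For bisimilarity at equal prices, such knowledge and nonlinearity together are worth at most the factor $\vartheta$. The proof is in the Appendix.

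\begin{proposition}\label{prop:weak}
If the systems are weakly $(\gamma,\delta)$-bisimilar at prices $(\mu,\mu)$, then they are quadratically $(\gamma,\delta)$-bisimilar at prices $(\vartheta\mu,\vartheta\mu)$.
\end{proposition}

The next result, also proved in the Appendix, shows that both the change of prices and the restriction on their ratio are necessary.

\begin{theorem}\label{thm:sharp}
Let either $q_1=q_2=1$ and $\theta=\pi/2$, or $q_1=q_2$ be even and $\theta=\pi\sqrt q/4$. Fix $\gamma$, $\delta$, and $\eta\leq\mu$.
\begin{enumerate}
\item[a)] Let $\mu_0>0$ satisfy $1/\mu_0>a/\theta-b$. There are two systems of order $q$ that are $(\gamma,\delta)$-bisimilar at prices $(\mu,\eta)$, but not quadratically $(\gamma,\delta)$-bisimilar at any prices $(\tilde\mu,\tilde\eta)$ with $\tilde\mu\leq\mu_0$.
\item[b)] Let $\mu/\eta>(\theta+1)/(\theta-1)$ and $\kappa\geq1$. There are two systems of order $q$ that are $(\gamma,\delta)$-bisimilar at prices $(\mu,\eta)$, but not quadratically $(\kappa\gamma,\kappa\delta)$-bisimilar at any prices.
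\end{enumerate}
\end{theorem}

\begin{remark}
For scalar disturbances, $\theta=\vartheta$. Hence $\hat\mu$ in Theorem~\ref{thm:main} is optimal for every admissible $(\mu,\eta)$, and the threshold in Corollary~\ref{cor:threshold} is exact. In the second case, $\vartheta/\theta\to2/\sqrt\pi<1.13$ as $q\to\infty$.
\end{remark}

\section{Reduction to Deterministic Systems}\label{sec:det}
Let $G_i(s)=C_i(sI-A_i)^{-1}B_i$ and $H_i(s)=C_i(sI-A_i)^{-1}E_i$. In this section, we append zero columns to $E_1$ or $E_2$ so that they have equally many columns. This does not change $\Phi_1$ or $\Phi_2$, and $\vartheta$ keeps its original value.

\begin{theorem}\label{thm:det}
The systems are quadratically $(\gamma,\delta)$-bisimilar at prices $(\mu,\mu)$ if and only if there are a real orthogonal matrix $U$ and a real symmetric matrix $L\succeq I$ such that
\begin{equation}\label{eq:hinf}
\norm{\begin{bmatrix}\dfrac{G_1-G_2}{\sqrt{2\delta}}&\dfrac{G_1+G_2}{\sqrt{4\gamma+2\delta}}&\dfrac{(H_1-H_2U)L}{\sqrt{2\mu}}&\dfrac{(H_1+H_2U)L^{-1}}{\sqrt{2\mu}}\end{bmatrix}}_\infty<1 .
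\end{equation}
\end{theorem}
\begin{proof}
Put $E_+=(D_1+D_2U)L/\sqrt2$, $E_-=(D_1-D_2U)L^{-1}/\sqrt2$, and $M_{U,L}=E_+E_+^T+E_-E_-^T$. The matrix $Q$ acts as $\delta$ on vectors $\col(v,v)$ and as $2\gamma+\delta$ on vectors $\col(v,-v)$. Hence the transfer matrix in \eqref{eq:hinf} is $C(sI-A)^{-1}\tilde B$, where $\tilde B\tilde B^T=BQ^{-1}B^T+M_{U,L}/\mu$. By the strict bounded real lemma \cite{boyd}, \eqref{eq:hinf} holds if and only if
\begin{equation}\label{eq:brl}
\Phi_0(X)+M_{U,L}/\mu\prec0\quad\text{for some }X\succ0 .
\end{equation}

\textit{If part}: We have $E_+E_-^T+E_-E_+^T=\Delta$, so $M_{U,L}\succeq\pm\Delta$. Thus \eqref{eq:brl} gives $\Phi_0(X)\pm\Delta/\mu\prec0$.

\textit{Only if part}: Take $X$ from Definition~\ref{def:quad} and put $M=-\mu\Phi_0(X)$. Then $M\succ\pm\Delta$, so $M\succ0$. We need $U$ and $L$ with $M_{U,L}\prec M$. This is a form of the parametrization in \cite[Theorem~3.1]{stott}, and we give a direct argument.

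Write $\Delta=EJE^T$ with $J=\diag(I,-I)$. The nonzero eigenvalues of $JE^TM^{-1}E$ are those of $M^{-1}\Delta$, so they lie in $(-1,1)$. For small $t>0$ and $S=E^TM^{-1}E+tI$, the invertible matrix $\Lambda=S^{1/2}JS^{1/2}$ therefore satisfies $|\Lambda|\prec I$. Let $N=S^{-1/2}|\Lambda|S^{-1/2}$. Then $0\prec N\prec S^{-1}$, so $N^{1/2}E^TM^{-1}EN^{1/2}\prec I$, which means that $ENE^T\prec M$.

Since $J=J^{-1}=S^{1/2}\Lambda^{-1}S^{1/2}$, we have $JNJ=S^{1/2}|\Lambda|^{-1}S^{1/2}=N^{-1}$. Hence $J(\log N)J=-\log N$, and the diagonal blocks of $\log N$ vanish. Write its lower left block in polar form as $UP$, with $U$ orthogonal and $P\succeq0$. Exponentiating gives
\[
N=\frac12\begin{bmatrix}I\\U\end{bmatrix}\exp(P)\begin{bmatrix}I\\U\end{bmatrix}^T+\frac12\begin{bmatrix}I\\-U\end{bmatrix}\exp(-P)\begin{bmatrix}I\\-U\end{bmatrix}^T .
\]
Thus $ENE^T=M_{U,L}$ with $L=\exp(P/2)\succeq I$.
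\end{proof}

\begin{remark}
Condition \eqref{eq:hinf} says that, with a uniform margin,
\[
\norm{y_1-y_2}^2\leq\gamma\norm{u_1-u_2}^2+\delta\norm{u}^2+\frac\mu2\norm{L(d_1-U^Td_2)}^2+\frac\mu2\norm{L^{-1}(d_1+U^Td_2)}^2
\]
for \emph{all} $u,d_1,d_2\in\mathcal{L}_2$. No signal is left for a follower to choose. For scalar disturbances, $U\in\{1,-1\}$ and the last two terms equal $\gamma_d\norm{d_1-Ud_2}^2+\delta_d\norm{d}^2$, where $\gamma_d\geq0$ and $\delta_d(2\gamma_d+\delta_d)=\mu^2$. This is the deterministic similarity of \cite[Section~IV]{psb}, with separate parameters for the disturbance channel.
\end{remark}

\begin{corollary}\label{cor:rigid}
Let $g_0$ be the $H_\infty$ norm of the matrix formed by the first two blocks in \eqref{eq:hinf}.
\begin{enumerate}
\item[a)] If the systems are weakly $(\gamma,\delta)$-bisimilar at prices $(\mu,\mu)$, then $g_0<1$ and $\norm{H_1-H_2U}_\infty^2<2\vartheta\mu$ for some orthogonal $U$.
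\item[b)] Suppose $g_0<1$, $\norm{H_1-H_2U}_\infty\leq h_-$, and $\norm{H_1+H_2U}_\infty\leq h_+$, with $U$ orthogonal and $0<h_-\leq h_+$. Then the systems are $(\gamma,\delta)$-bisimilar at prices $(\mu,\mu)$ whenever $\mu>h_-h_+/(1-g_0^2)$.
\item[c)] The systems are $(\gamma,\delta)$-bisimilar at prices $(\mu,\mu)$ for every $\mu>0$ if and only if $g_0<1$ and $H_1=H_2U$ for some orthogonal $U$.
\end{enumerate}
\end{corollary}
\begin{proof}
For a), combine Proposition~\ref{prop:weak} with Theorem~\ref{thm:det} and use $L\succeq I$. For b), take $L=(h_+/h_-)^{1/2}I$. The squared norm in \eqref{eq:hinf} is then at most $g_0^2+h_-h_+/\mu$. Statement c) follows from a), b), and compactness of the orthogonal group.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}
We now separate bisimilarity from similarity in both directions. We need an obstruction that is valid at all prices, and a way to construct storage functions.

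\begin{proposition}\label{prop:sector}
Let the outputs and disturbances be scalar. Suppose $H_1(s)\overline{H_2(s)}$ is nonzero and purely imaginary at a point with $\operatorname{Re}s\geq\operatorname{Im}s\geq0$. If the systems are $(\gamma,\delta)$-bisimilar at some prices, then at this point
\[
\frac{|G_1(s)-G_2(s)|^2}{2\delta}+\frac{|G_1(s)+G_2(s)|^2}{4\gamma+2\delta}<1 .
\]
\end{proposition}
\begin{proof}
Choose $v\in\mathbb{C}$ with $|v|=1$ such that $H_1(s)v$ is imaginary. Then $H_2(s)v$ is real. Put $\hat p=(sI-A^T)^{-1}C^Tv\neq0$, and for $k$ modulo $4$ put $p_k=\operatorname{Re}(\jj^k\hat p)$ and $v_k=\operatorname{Re}(\jj^kv)$. We have $D_1^Tp_k=0$ for even $k$ and $D_2^Tp_k=0$ for odd $k$. Hence $\psi(p_k)\geq|B^Tp_k|_{Q^{-1}}^2$, whatever the prices. Also,
\[
m_k:=A^Tp_k+C^Tv_k=(\operatorname{Re}s-\operatorname{Im}s)\,p_k+(\operatorname{Im}s)(p_k-p_{k-1}).
\]
Let $2\xi_k$ be the subgradient at $p_k$ from Lemma~\ref{lem:convex}. Convexity gives $2\xi_k^Tp_k\geq W(p_k)-W(0)\geq0$ and $2\xi_k^T(p_k-p_{k-1})\geq W(p_k)-W(p_{k-1})$. Therefore $\sum_k\xi_k^Tm_k\geq0$. Furthermore,
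\[
2p_k^TA\xi_k+|C\xi_k|^2=2\xi_k^Tm_k+|C\xi_k-v_k|^2-v_k^2 .
\]
Summing \eqref{eq:dual} over the four points gives $\sum_k|B^Tp_k|_{Q^{-1}}^2<\sum_kv_k^2$, that is, $|B^T\hat p|^2_{Q^{-1}}<1$. As $B^T\hat p=\col(G_1(s)^T,-G_2(s)^T)v$, this is the claim.
\end{proof}

Our storage functions are constructed for fast oscillators
\begin{equation}\label{eq:osc}
A_1=A_2=-I+\omega\Omega,\qquad B_1=B_2=\beta I,\qquad C_1=C_2=I,
\end{equation}
where $\Omega=-\Omega^T$ and the matrices $E_i$ do not depend on $\omega$. Put $\rho=2\beta^2/(2\gamma+\delta)$ and
\[
\varphi_i(e)=\mu^{-1}|E_i^Te|^2-\eta^{-1}|E_{i'}^Te|^2,\qquad\varphi=\max_i\varphi_i,\qquad
\langle h\rangle_T(e)=\frac1T\int_0^Th(\exp(\Omega t)e)\dt .
\]
The following lemma is proved in the Appendix by classical averaging (see, e.g., \cite{khalil}).

\begin{lemma}\label{lem:osc}
Suppose that, for some $T>0$, $\langle\varphi\rangle_T(e)<(1-\rho)|e|^2$ for all $e\neq0$. Then, for all large $\omega$, the systems \eqref{eq:osc} are $(\gamma,\delta)$-bisimilar at prices $(\mu,\eta)$. If the hypothesis holds for $\varphi_i$ in place of $\varphi$, then $\bm{\Sigma}_i\preccurlyeq_{\gamma,\delta}\bm{\Sigma}_{i'}$ at these prices for all large $\omega$. The required size of $\omega$ depends on $\gamma$ and $\delta$ only through $\rho$.
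\end{lemma}

\begin{theorem}\label{thm:twoway}
The following hold for systems with scalar disturbances.
\begin{enumerate}
\item[a)] There are two single-input single-output systems that are $(\gamma,\delta)$-similar in both directions for all $\gamma,\delta>0$, but are not $(\gamma,\delta)$-bisimilar at any prices if $\delta\leq3^{-8}/2$, whatever $\gamma$ is.
\item[b)] For every $\mu>0$, there are two systems of order three that, for all $\gamma,\delta>0$, are $(\gamma,\delta)$-similar in both directions at prices $(\mu,\mu)$, but are not even weakly $(\gamma,\delta)$-bisimilar at any prices $(\tilde\mu,\tilde\mu)$ with $\tilde\mu\leq4/\pi$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a), take stable realizations of
\[
G_1=H_2=(s+1)^{-4},\qquad G_2=0,\qquad H_1=(s+1)^{-1}.
\]
When $\bm{\Sigma}_1$ leads, choose $d_2=u_1$, so that $y_1-y_2=H_1d_1$. When $\bm{\Sigma}_2$ leads, choose $d_1=-(s+1)^{-3}u_1$, so that $y_1-y_2=-H_2d_2$. In both cases, the output error is no larger in norm than the leader's disturbance, and the follower's disturbance has norm at most $\norm{u_1}$. So \eqref{eq:sim} holds in both directions with $\varepsilon=\eta=\delta/2$ and $\mu=1+\varepsilon$. The point $s=3\exp(\jj\pi/6)-1$ satisfies $\operatorname{Re}s>\operatorname{Im}s=3/2$, $H_1(s)/H_2(s)=27\jj$, and $|G_1(s)|^2=3^{-8}$. By Proposition~\ref{prop:sector}, bisimilarity requires $2\delta>3^{-8}$.

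For b), take \eqref{eq:osc} with $\beta=0$ and
\[
\Omega=\begin{bmatrix}0&0&0\\0&0&-1\\0&1&0\end{bmatrix},\qquad
E_1=\begin{bmatrix}1\\\sqrt2\\0\end{bmatrix},\qquad
E_2=\begin{bmatrix}1\\-\sqrt2\\0\end{bmatrix}.
\]
At prices $(\mu,\mu)$, we have $\varphi_1(e)=-\varphi_2(e)=4\sqrt2\,e_1e_2/\mu$, so $\langle\varphi_i\rangle_{2\pi}=0$. Lemma~\ref{lem:osc} gives similarity in both directions for large $\omega$. On the other hand, $(H_1+H_2)(0)=\col(2,0,0)$. The unit vector $c=\col(0,1,-\jj)/\sqrt2$ satisfies $c^*(\jj\omega I-A_1)=c^*$, so $c^*(H_1-H_2)(\jj\omega)=c^*(E_1-E_2)=2$. Thus $\norm{H_1\pm H_2}_\infty\geq2$. By Corollary~\ref{cor:rigid}a), weak bisimilarity at prices $(\tilde\mu,\tilde\mu)$ requires $\pi\tilde\mu>4$.
\end{proof}

In the second example, the follower has to copy the slow part of the leader's disturbance and reverse its fast part. A filter does this with almost no change of energy as long as the roles are fixed. Corollary~\ref{cor:rigid} shows that, once the roles can be exchanged, a single sign must serve at all frequencies.

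\section{Conclusion}\label{sec:concl}
Allowing the lead to change hands turns $(\gamma,\delta)$-similarity into a notion that is strictly stronger than similarity in both directions. Below an explicit price ratio, a common quadratic storage function certifies it with no loss in $\gamma$ or $\delta$, at prices that do not depend on the state dimensions. At small equal prices, it forces the disturbance transfer matrices to agree approximately up to a constant orthogonal matrix. The price $\hat\mu$ and the threshold are optimal for scalar disturbances. Their exact values for more channels remain open, as does a characterization of bisimilarity above the threshold.

\section*{Appendix}
\subsection*{A. Proof of Lemma~\ref{lem:convex}}
\emph{Step 1: an auxiliary input.} To obtain strict inequalities, we add an input that the follower does not see. Let $u,w,r$ satisfy \eqref{eq:bisim} for a given $T$, and let $f\in\mathcal{L}_2[0,T]$ take values in $\mathbb{R}^n$. Define
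\[
\dot z=Az+Bu+E(w+r)+f,\quad z(0)=0,\qquad
\ell=|u|_Q^2+\mu|w|^2-\eta|r|^2+\tau^{-1}|f|^2-|z|_R^2 .
\]
We claim that, for some $\tau>0$ independent of $T$ and of the signals,
\begin{equation}\label{eq:coercive}
\int_0^T\ell\dt\geq\tau|z(T)|^2 .
\end{equation}
Let $\nu^2=\norm{u}_T^2+\norm{w}_T^2$, and let $c$ denote constants independent of $\tau$, $T$, and the signals. From \eqref{eq:bisim}, $\norm{r}_T\leq c\nu$. Since $A$ is Hurwitz, $\norm{x}_T+|x(T)|\leq c\nu$ and $\norm{z-x}_T+|z(T)-x(T)|\leq c\norm{f}_T$. Using \eqref{eq:bisim} again,
\[
\int_0^T\ell\dt-\tau|z(T)|^2\geq\varepsilon\nu^2+\tau^{-1}\norm{f}_T^2-c\bigl(\nu\norm{f}_T+\norm{f}_T^2\bigr)-c\tau\bigl(\nu^2+\norm{f}_T^2\bigr).
\]
The right-hand side is a nonnegative quadratic form in $(\nu,\norm{f}_T)$ when $\tau$ is small. We fix such a $\tau$.

We also record an identity. At times when
\begin{equation}\label{eq:attack}
\sigma=i,\qquad u=Q^{-1}B^Tp,\qquad w_i=\mu^{-1}D_i^Tp,\qquad f=\tau p
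\end{equation}
for a vector $p$, direct substitution gives, for any response,
\begin{equation}\label{eq:identity}
2p^T\dot z-\ell=2p^TAz+|z|_R^2+\psi_i(p)+\tau|p|^2+\eta\,|r_{i'}+\eta^{-1}D_{i'}^Tp|^2 .
\end{equation}

\emph{Step 2: the convex function.} Fix a strategy as in Definition~\ref{def:bisim}. A \emph{play} consists of a time $T\geq0$, a challenge with the response assigned to it, and a signal $f$. Put
\[
W(p)=\sup_{\text{plays}}\Bigl(2p^Tz(T)-\int_0^T\ell\dt\Bigr).
\]
This is a supremum of affine functions. Taking $T=0$ gives $W\geq0$, and \eqref{eq:coercive} gives $W(p)\leq|p|^2/\tau$.

Fix $p$. For each $k\geq1$, choose a play with final time $T_k$ and final state $z_k$ whose value is at least $W(p)-k^{-2}$. By \eqref{eq:coercive}, $2p^Tz_k-\tau|z_k|^2\geq-1$, so along a subsequence $z_k\to\xi$. For every $\tilde p$, we have $W(\tilde p)\geq W(p)-k^{-2}+2(\tilde p-p)^Tz_k$. Hence $2\xi$ is a subgradient at $p$.

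\emph{Step 3: the inequality.} Choose $i$ with $\psi_i(p)=\psi(p)$. From time $T_k$ on, replace the challenge and the signal $f$ of the $k$th play by the constants \eqref{eq:attack}. By causality, the response on $[0,T_k]$ is unchanged. The new play, stopped at the end of $I_k=[T_k,T_k+1/k]$, has value at most $W(p)$. Let $\chi(z)=2p^TAz+|z|_R^2+\psi(p)+\tau|p|^2$. Then \eqref{eq:identity} gives
\begin{equation}\label{eq:short}
\int_{I_k}\bigl(\chi(z)+\eta\,|r_{i'}+\eta^{-1}D_{i'}^Tp|^2\bigr)\dt\leq k^{-2}.
\end{equation}
As $R\succ0$, the function $\chi$ is bounded below, so $\int_{I_k}|r|^2\dt\to0$. The equation for $z$ then gives $\sup_{I_k}|z-\xi|\to0$. Multiplying \eqref{eq:short} by $k$ and dropping the square yields $\chi(\xi)\leq0$ in the limit. This is \eqref{eq:dual}.\hfill$\square$

\subsection*{B. Proof of Proposition~\ref{prop:weak}}
Step 1 above does not use causality, so \eqref{eq:coercive} and \eqref{eq:identity} are available. Let $p:[0,T]\to\mathbb{R}^n$ be Lipschitz with $p(T)=0$. For any $\sigma$, apply the signals \eqref{eq:attack} with $i=\sigma(t)$ and $p=p(t)$, and take a response satisfying \eqref{eq:bisim}. Integrating \eqref{eq:identity} by parts and minimizing over $z$ pointwise gives
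\begin{align*}
0\geq-\int_0^T\ell\dt&\geq\int_0^T\bigl(2(\dot p+A^Tp)^Tz+|z|_R^2+\psi_\sigma(p)+\tau|p|^2\bigr)\dt\\
&\geq\int_0^T\bigl(\psi_\sigma(p)+\tau|p|^2-|\dot p+A^Tp|_{R^{-1}}^2\bigr)\dt .
\end{align*}
By continuity, $\psi_{\sigma(t)}(p(t))$ can be made uniformly close to $\psi(p(t))$ with finitely many jumps of $\sigma$. Hence
\begin{equation}\label{eq:adjoint}
\int_0^T\bigl(\psi(p)+\tau|p|^2-|\dot p+A^Tp|_{R^{-1}}^2\bigr)\dt\leq0 .
\end{equation}

Given $Z\succ0$, let $X$ minimize the strictly convex quadratic function $\tr(Z(AX+XA^T+XRX))$ over all symmetric matrices. With $F=A^T+RX$, the optimality condition is $FZ+ZF^T=0$. Multiplying it by $X$ and taking the trace shows that the minimum equals $-\tr(ZXRX)$.

Let $p_0\sim\mathcal{N}(0,Z)$ and $T>1$. Put $p(t)=\exp(-Ft)p_0$ on $[0,T-1]$, and let $p$ go linearly to zero on $[T-1,T]$. On the first interval, $p(t)\sim\mathcal{N}(0,Z)$ because $FZ+ZF^T=0$, and $\dot p+A^Tp=-RXp$. The expected contribution of the second interval to \eqref{eq:adjoint} is finite and independent of $T$. Taking expectations, dividing by $T$, and letting $T\to\infty$ gives
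\[
\Ex\,\psi(p_0)+\tau\tr Z-\tr(ZXRX)\leq0,
\]
which is \eqref{eq:avg}. Here $a=1/\mu$ and $b=0$, so Lemma~\ref{lem:sep} yields a symmetric $X$ with $\Phi_0(X)\pm\Delta/(\vartheta\mu)\prec0$. Adding these inequalities shows that $AX+XA^T\prec0$. As $A$ is Hurwitz, $X\succ0$.\hfill$\square$

\subsection*{C. Proof of Lemma~\ref{lem:osc}}
Let $h$ be $\varphi$ or $\varphi_i$, according to the case. By compactness of the unit sphere, $\langle h\rangle_T(e)\leq(1-\rho-4\lambda)|e|^2$ for some $\lambda>0$. Choose $\tilde h$ homogeneous of degree two and smooth away from the origin, with $|\tilde h(e)-h(e)|\leq\lambda|e|^2$. Define
\[
V_1(e)=\int_0^T(1-t/T)\,\tilde h(\exp(\Omega t)e)\dt .
\]
The gradient of $V_1$ is homogeneous of degree one and smooth away from the origin, so it is globally Lipschitz. Integration by parts gives $\nabla V_1(e)^T\Omega e=\langle\tilde h\rangle_T(e)-\tilde h(e)$.

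Let $e=x_1-x_2$ and $V(x)=|e|^2+V_1(e)/\omega$, which is nonnegative for large $\omega$. Then $\frac12\nabla V=\col(v,-v)$ with $v=e+\nabla V_1(e)/(2\omega)$. The left-hand side of \eqref{eq:hj}, with $\psi$ or $\psi_i$ as appropriate, is
\begin{multline*}
2v^T(-I+\omega\Omega)e+|e|^2+\rho|v|^2+h(v)\\
=(\rho-1)|e|^2+\langle\tilde h\rangle_T(e)-\tilde h(e)+h(e)+O(|e|^2/\omega)\leq-2\lambda|e|^2+O(|e|^2/\omega).
\end{multline*}
For large $\omega$, this is at most $-\lambda|e|^2$, and $|v|\leq2|e|$. Lemma~\ref{lem:ver} applies.\hfill$\square$

\subsection*{D. Proof of Theorem~\ref{thm:sharp}}
We use \eqref{eq:osc} on $\mathbb{R}^q$, with $[\,E_1\ \ E_2\,]=\alpha O$ for an orthogonal matrix $O$ and $\alpha>0$. With $h_0(e)=|E_1^Te|^2-|E_2^Te|^2$, we have $\varphi(e)=a|h_0(e)|-b\alpha^2|e|^2$.

\emph{Step 1: a necessary condition for quadratic bisimilarity.} Suppose $X$ certifies quadratic $(\kappa\gamma,\kappa\delta)$-bisimilarity at prices $(\tilde\mu,\tilde\eta)$. Here $C=[\,I\ \ {-I}\,]$ and $CA=A_1C$. Put $Y=CXC^T$ and $P=A_1Y+YA_1^T+Y^2+(\rho/\kappa)I$. Multiplying the two inequalities by $C$ and $C^T$ gives
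\[
P+\tilde\mu^{-1}E_iE_i^T-\tilde\eta^{-1}E_{i'}E_{i'}^T\prec0,\qquad i=1,2 .
\]
Evaluate the $i$th inequality on each column of $E_i/\alpha$ and add all $q$ results. As $O$ is orthogonal, we get $\tr P+q\alpha^2/\tilde\mu<0$. Since $\Omega$ is skew-symmetric, $\tr P=\tr(Y^2-2Y)+q\rho/\kappa\geq q(\rho/\kappa-1)$. Hence, for any $\omega$,
\begin{equation}\label{eq:nec}
\rho/\kappa+\alpha^2/\tilde\mu<1 .
\end{equation}

\emph{Step 2: a sufficient condition for bisimilarity.} We choose $\Omega$ and $O$ so that
\begin{equation}\label{eq:mean}
\lim_{T\to\infty}\langle|h_0|\rangle_T(e)\leq\alpha^2|e|^2/\theta\quad\text{for all }e .
\end{equation}
For $q=2$, take $O=I$ and let $\Omega$ generate the planar rotation of unit speed. Then $h_0(\exp(\Omega t)e)=\alpha^2|e|^2\cos(2t+t_0)$ for some $t_0$. The mean of $|\cos|$ is $2/\pi$, so \eqref{eq:mean} holds.

For $q=4m$, identify $\mathbb{R}^q$ with $\mathbb{C}^m\times\mathbb{C}^m$ and write $e=(v,\tilde v)$. Let $\Omega$ rotate the $2m$ complex coordinates with rationally independent speeds. Let $\mathcal{F}$ be the unitary Fourier matrix, whose entries have modulus $m^{-1/2}$, and define $O$ by
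\[
E_1^Te=\alpha(\mathcal{F}v+\tilde v)/\sqrt2,\qquad E_2^Te=\alpha(\mathcal{F}v-\tilde v)/\sqrt2 .
\]
Then $h_0=2\alpha^2\operatorname{Re}\zeta$ with $\zeta=\tilde v^*\mathcal{F}v$. By Weyl's equidistribution theorem, the limit in \eqref{eq:mean} is the expectation of $|h_0|$ when the coordinates of $e$ receive independent uniform phases. Under this distribution, $\zeta$ is rotation invariant and $\Ex|\zeta|^2=|v|^2|\tilde v|^2/m\leq|e|^4/(4m)$. Therefore
\[
\Ex|h_0|=\frac{4\alpha^2}{\pi}\,\Ex|\zeta|\leq\frac{2\alpha^2|e|^2}{\pi\sqrt m}=\frac{\alpha^2|e|^2}{\theta}.
\]

In both cases, the functions $\langle|h_0|\rangle_T$ are equicontinuous on the unit sphere, so they converge uniformly there. By Lemma~\ref{lem:osc}, the systems are $(\gamma,\delta)$-bisimilar at prices $(\mu,\eta)$ for large $\omega$, provided that
\begin{equation}\label{eq:suff}
\rho+\alpha^2(a/\theta-b)<1 .
\end{equation}

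\emph{Step 3: choice of parameters.} For a), take $\beta=0$ and $\alpha^2=\mu_0$. Then \eqref{eq:suff} holds, while \eqref{eq:nec} with $\kappa=1$ fails for $\tilde\mu\leq\mu_0$. For b), the assumption on $\mu/\eta$ says that $a/\theta-b<0$. Choose $\beta$ so that $\rho=\kappa$, and then choose $\alpha$ so large that \eqref{eq:suff} holds. Now \eqref{eq:nec} fails for every $\tilde\mu$.\hfill$\square$

\end{document}
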